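# Cross-Validation Model Averaging over Spline Knots Can Lose Root-$n$ Consistency in Gaussian Partial Linear Models: A Sharp Logarithmic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model averaging (MA) by multifold cross-validation (CV) has been proposed for generalized additive partial linear models with an uncertain degree of smoothing. Its justification is the asymptotic optimality of its Kullback–Leibler loss. We ask whether this guarantee can be strengthened to cover the linear coefficient.

We study a Gaussian partial linear model with a regular design and smooth, compactly supported trends. The $M=O(\log n)$ candidates use splines of order $r\ge2$ with equally spaced knots and arbitrary offsets. All knot numbers diverge, the largest is $D\asymp n^\gamma$ with $1/(2r+1)<\gamma<1/2$, and folds have size at most $(n/D)^{1/2}$. CV selection then estimates the coefficient efficiently. For CV averaging, if the $r$th derivatives of the two trends are not orthogonal, the worst-case error over candidate sets is
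$$n^{-1/2}+\min\{2^{(2r-1)M}D/n,\ (D/n)^{1/2}\}$$
up to factors $n^{o(1)}$. Root-$n$ consistency can therefore fail once $M$ exceeds an explicit multiple of $\log n$. In the extremal example, CV is asymptotically optimal, and every asymptotically optimal weight choice has the same leading bias. For this example we also find the exact loss that a root-$n$ weight choice must accept, and the effect on MA-based variable importance.

## 1 Introduction

Generalized additive partial linear models (GAPLMs) serve two purposes: the fitted function is used for prediction, and the linear coefficients are read as effects. With a suitable spline fit, these coefficients are estimated at the root-$n$ rate (Wang et al., 2011).

The right number of knots is rarely known. Chen, Liao, Xu and Yang (2023) proposed to average GAPLMs that may differ in their covariates, their numbers of knots and their knot locations, with weights chosen by multifold cross-validation (CV). They proved asymptotic optimality for the Kullback–Leibler (KL) loss. They also showed that the weights concentrate on correct models, and derived a variable importance measure from the weights. Related model averaging (MA) results for prediction appear in Hansen and Racine (2012), Hansen (2014), Zhang and Wang (2019) and Peng (2025). Cui and Yang (2026) quantify how much non-nested averaging can improve on selection.

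Less is known about the averaged coefficient. Root-$n$ limit laws are available when the uncertainty concerns linear covariates; see Zhang and Liu (2019) for linear models and Zhang and Liang (2011) for GAPLMs. For uncertain smoothing, the closest work we know is Rice (1986), who showed that a partial smoothing spline tuned for prediction can have a coefficient bias larger than $n^{-1/2}$. Regression splines avoid this problem, because their coefficient bias is a product of two approximation errors (Chen, 1988; Donald and Newey, 1994). One might expect a well-chosen average of regression splines to avoid it too.

We show that this is false, and we determine how many candidates it takes. Our setting is the Gaussian GAPLM with one linear and one nonparametric term, equally spaced knots, and Conditions 1–3 below. The contributions are as follows.

1. We bound the bias of the CV-averaged coefficient by $\min\{n^{\epsilon}2^{(2r-1)M}D/n,(D/n)^{1/2}\}$ for any $\epsilon>0$. Here $M$ is the number of candidates, $r$ is the spline order and $D$ is the largest number of knots. CV selection from the same candidates is efficient.
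2. We construct candidate sets that attain the bound, up to $n^{o(1)}$, under a confounding condition. For these sets, no weight choice in the simplex is both asymptotically optimal and root-$n$ consistent. The exact price of root-$n$ consistency is computed.
3. We add to the example a wrong model that omits the linear covariate. Depending on one sign, either the importance of that covariate or its coefficient converges more slowly than $n^{-1/2}$.

The construction uses two known ideas. Averaging over shifted partitions cancels bias (Scott, 1985; Arlot and Genuer, 2014). Also, $L+1$ residue classes can partition the integers with a modulus as large as $2^L$, a standard example for covering systems (cf. Crittenden and Vanden Eynden, 1970). The conflict we find is similar in spirit to the AIC–BIC conflict of Yang (2005), but it occurs at a fixed data-generating model.

Section 2 describes the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

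## 2 Model Averaging and Variable Importance

Consider
$$y_i=\eta_i+\varepsilon_i,\qquad \eta_i=h(t_i)+\beta x_i,\qquad x_i=g(t_i)+u_i,\qquad t_i=i/n,$$
for $i=1,\dots,n$, where all $u_i$ and $\varepsilon_i$ are independent $N(0,1)$ variables. Given the covariates, this is a GAPLM with identity link. The trend $g$ describes how the linear covariate depends on the nonparametric one.

### 2.1 Candidate Models and Weight Choice

Fix an integer $r\ge2$. The $k$th candidate is specified by an integer $J_k$ and an offset $s_k\in[0,1)$. Its space $\mathcal S_k$ consists of the splines of degree $r-1$ on $[0,1]$ with simple knots at those points $(i+s_k)/J_k$, $i\in\mathbb Z$, that lie in $[1/J_k,1-1/J_k]$.

Least squares on $x$ and $\mathcal S_k$ gives the coefficient $\hat\beta_k$ and the fitted vector $\hat\eta_k$. Let $\tilde\eta_k$ be the vector in which each fold is predicted from the other folds. For $w$ in the simplex $\mathcal W=\{w\in[0,1]^M:\sum_kw_k=1\}$, put
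$$\hat\eta(w)=\sum_kw_k\hat\eta_k,\qquad \tilde\eta(w)=\sum_kw_k\tilde\eta_k,\qquad \hat\beta(w)=\sum_kw_k\hat\beta_k .$$

Write $|\cdot|$ for the Euclidean norm. For Gaussian responses, the weights of Chen et al. (2023) are
$$\hat w\in\arg\min_{w\in\mathcal W}CV(w),\qquad CV(w)=|y-\tilde\eta(w)|^2,$$
and their loss is $KL(w)=|\hat\eta(w)-\eta|^2/2$. CV selection chooses the index $\hat k$ that minimizes $|y-\tilde\eta_k|^2$.

A possibly data-dependent $\check w\in\mathcal W$ is *asymptotically optimal* if $KL(\check w)/\inf_{\mathcal W}KL\to1$ in probability. An estimator $\check\beta$ is *efficient* if $\sqrt n(\check\beta-\beta)\to N(0,1)$ in distribution, which is the semiparametric bound in this model.

### 2.2 Variable Importance

In Section 3.3 one candidate omits $x$, and its coefficient is taken to be zero. The importance of $x$ in the sense of Chen et al. (2023), called VIMA, is the total CV weight $V$ of the candidates that contain $x$.

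## 3 Theoretical Results

Limits are taken as $n\to\infty$, with $r,g,h,\beta$ fixed. We use the following conditions.

**Condition 1.** The functions $g$ and $h$ are infinitely differentiable and vanish near $0$ and $1$, and $h\not\equiv0$.

**Condition 2.** $M=O(\log n)$, $\min_kJ_k\to\infty$, and $D=\max_kJ_k\asymp n^\gamma$ for some $1/(2r+1)<\gamma<1/2$.

**Condition 3.** The folds form a nonrandom partition into sets of size at most $m$, where $m^2D\le n$.

Condition 1 removes boundary effects. Adding polynomials of degree less than $r$ to $g$ or $h$ changes none of the results. Condition 2 ensures that some candidate is undersmoothed, and it covers the order $D\asymp n^{1/5}$ in the cubic spline simulations of Chen et al. (2023). Condition 3 allows contiguous folds and every fixed fold size.

Define $\alpha=2r-1$, $\theta=1-2^{-\alpha}$, $c_r=\sum_{l\ne0}(2\pi l)^{-2r}$, and
$$\lambda=c_r\int_0^1(h^{(r)})^2>0,\qquad \lambda_g=c_r\int_0^1g^{(r)}h^{(r)},\qquad \zeta=\frac1n\sum_{i=1}^nu_i\varepsilon_i .$$
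Note that $\sqrt n\,\zeta\to N(0,1)$. The confounding condition is $\lambda_g\neq0$.

### 3.1 An Upper Bound for Every Candidate Set

**Theorem 1.** *Under Conditions 1–3, the selected coefficient $\hat\beta_{\hat k}$ is efficient. Moreover, for every $\epsilon>0$,*
$$\hat\beta(\hat w)-\beta=\zeta+o_p(n^{-1/2})+O_p\Big(\min\Big\{n^\epsilon\,2^{\alpha M}\frac Dn,\ \sqrt{\frac Dn}\Big\}\Big).$$

The factor $2^{\alpha M}$ lets each additional cubic spline candidate multiply the bias by $128$. The next subsection shows that this growth does occur.

### 3.2 Asymptotic Optimality Can Rule Out Root-$n$ Consistency

Take $D$ as in Condition 2, and integers $L=L_n$ such that
$$\sqrt n/D\ll2^{\alpha L}\ll\sqrt{n/D},\tag{3.1}$$
where $\ll$ means that the ratio tends to zero. Put $J=\lceil2^{-L}(n/D)^{1/(2r)}\rceil$ and $N=2^LJ$. The *dyadic candidate set* has $M=L+2$ members:
$$(J_0,s_0)=(J,0),\qquad (J_i,s_i)=(2^{i-1}J,\tfrac12)\quad(1\le i\le L),\qquad (J_*,s_*)=(D,0).$$
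It satisfies Condition 2 and does not depend on $g$, $h$ or $\beta$. Define
$$B_n=\frac{(1+1/\theta)\lambda_g}{1+\lambda}\,2^{\alpha L}\frac Dn,\qquad \Lambda=(2^r-2^{1-r})^2 .$$

**Theorem 2.** *Assume Conditions 1 and 3 and $\lambda_g\ne0$, and use the dyadic candidate set.*

*(i) The CV weights $\hat w$ are asymptotically optimal.*

*(ii) Every asymptotically optimal $\check w$ satisfies $(\hat\beta(\check w)-\beta)/B_n\to1$ in probability. In particular, $\sqrt n\,|\hat\beta(\check w)-\beta|\to\infty$ in probability.*

*(iii) Every $\check w$ with $\hat\beta(\check w)-\beta=O_p(n^{-1/2})$ satisfies*
$$\frac{KL(\check w)}{\inf_{\mathcal W}KL}\ge\frac{\Lambda(1+\lambda)}{1+\Lambda\lambda}-o_p(1).$$
*The constant exceeds one. It is attained by nonrandom weights, depending on $\lambda$, whose coefficient is efficient.*

Theorem 2 shows that the failure belongs to the goal of asymptotic optimality, so changing the weight criterion cannot remove it. Together, the two theorems give the exact worst-case exponent.

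**Corollary 1.** *Assume Conditions 1–3 and $M\le\mu\log_2n$ for a fixed $\mu>0$. Put $\mu_0=(1-2\gamma)/(4r-2)$.*

*(i) If $\mu<\mu_0$, then $\hat\beta(\hat w)$ is efficient for every such candidate set.*

*(ii) If $\mu>\mu_0$, let $\varphi=\min\{\alpha\mu+\gamma-1,(\gamma-1)/2\}>-1/2$ and fix $\epsilon>0$. Every such set has $\hat\beta(\hat w)-\beta=O_p(n^{\varphi+\epsilon})$. If $\lambda_g\neq0$, some such set has $P(|\hat\beta(\hat w)-\beta|\ge n^{\varphi-\epsilon})\to1$.*

For cubic splines with $D\asymp n^{1/5}$, the threshold is $\frac3{70}\log_2n$ candidates. The worst-case rate reaches $n^{-2/5+o(1)}$ at $\frac4{70}\log_2n$ candidates.

**Remark 1.** The mechanism is as follows. The knots of models $0,\dots,L$ partition a grid of spacing $1/N$. With weights proportional to $J_i$, the oscillating biases of their fitted curves cancel, and the average approximates $h$ as well as one spline with $N$ knots. However, the bias of $\hat\beta_i$ is about $\lambda_gJ_i^{-2r}$ for every offset, so these biases cannot cancel. The coarsest model has weight of order $2^{-L}$ and bias of order $2^{2rL}N^{-2r}$.

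**Remark 2.** Our results do not contradict those of Chen et al. (2023). Their optimality theorem needs an oracle risk much larger than $D\sqrt n$, whereas here the oracle loss has order $D$, so Theorem 2(i) is proved directly. Their weight consistency theorem takes all knot numbers to be of order $n^\gamma$.

### 3.3 Variable Importance

Add to the dyadic set one model, indexed by $\circ$, that uses $\mathcal S_*$ and omits $x$. Let $\hat w$ now denote the CV weights on this enlarged set, so that $V=1-\hat w_\circ$.

**Theorem 3.** *Assume Conditions 1 and 3 and $\beta\lambda_g\ne0$.*

*(i) If $\beta\lambda_g<0$, then $P(V=1)\to1$ and $(\hat\beta(\hat w)-\beta)/B_n\to1$ in probability.*

*(ii) If $\beta\lambda_g>0$, then $\hat\beta(\hat w)$ is efficient and $(1-V)/B_n\to1/\beta$ in probability.*

In case (i), the wrong model receives no weight and the coefficient is biased. In case (ii), the weight on the wrong model vanishes more slowly than $n^{-1/2}$, and this weight is what removes the bias.

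## 4 Conclusion

When candidates differ in their knots, the KL optimality of MA cannot in general be strengthened to root-$n$ consistency of the linear part. In the setting studied here, logarithmically many candidates suffice to separate the two properties, and Corollary 1 identifies the constant. By Lemma 2(a) below, efficiency is restored if all candidates satisfy $J_k\gg n^{1/(4r)}$.

The results are asymptotic, and the lower bound is a worst case over candidate sets. The example rules out a general root-$n$ theorem for GAPLMs, but the matching upper bound is proved only for Gaussian responses and equally spaced knots. The boundary case $\mu=\mu_0$ is not decided.

## SUPPLEMENTARY MATERIAL

### S.1 Notation

A function is identified with its vector of values at $t_1,\dots,t_n$. The symbol $\|\cdot\|$ denotes the $L_2[0,1]$ norm of a function or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For any family $(v_k)$, write $v(w)=\sum_kw_kv_k$. Put
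$$X_k=nJ_k^{-2r},\qquad \tau(w)=\sum_kw_kJ_k^{-2r}.$$

Let $P_k$ be the least squares projection onto $\mathcal S_k$, and let $Q_k=I-P_k$. The errors $e_k=P_kh-h$ and $e_k^g=P_kg-g$ are also regarded as functions on $[0,1]$.

The letter $C$ denotes a constant, and $\ell$ denotes a quantity of the form $C(\log n)^C$. Both may change from line to line. All bounds, including the $o(\cdot)$ terms, are uniform in the model indices and in $w$, and hold with probability tending to one. We often use
$$\ell\sqrt D=o(D),\qquad \ell D=o(\sqrt n),\qquad \ell\sqrt{XY}\le X/\log n+\ell Y .$$

Riemann sums are controlled by total variation:
$$\Big|f_1^Tf_2-n\int f_1f_2\Big|\le \mathrm{TV}(f_1f_2).\tag{S1}$$
For polynomially many matrices $A$ that do not depend on $\varepsilon$, Gaussian tail bounds give
$$|A\varepsilon|\le\ell\|A\|_F,\qquad|\varepsilon^TA\varepsilon-\operatorname{tr}A|\le\ell\|A\|_F.\tag{S2}$$
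Taking $A$ to be a projection shows that $|v^T\varepsilon|\le\ell|v|$ for all $v$ in a space of dimension at most $M$ that does not depend on $\varepsilon$. The same bounds hold for $u$ when the matrices are nonrandom.

### S.2 The Bias of Spline Projections

We use standard properties of B-splines (de Boor, 2001) and the following result.

**Theorem (Barrow and Smith, 1978).** *Let $f$ be smooth on $[0,1]$. Let $d_N(f)$ be its $L_2$ distance from the splines of order $r$ with at most $N-1$ free interior knots. Then*
$$N^rd_N(f)\to c_r^{1/2}\Big(\int|f^{(r)}|^{1/(r+1/2)}\Big)^{r+1/2}.$$

They write $c_r$ as $|B_{2r}|/(2r)!$, where $B_{2r}$ is a Bernoulli number.

Let $\psi_p(t)=\sum_{l\ne0}(2\pi \mathrm il)^{-p}e^{2\pi\mathrm ilt}$. Let the measure $\kappa_k$ put mass $1/J_k$ at each point $(i+s_k)/J_k$. For a measure $\nu$, define
$$\mathcal I^p\nu(t)=\frac1{(p-1)!}\int_{[0,t]}(t-\xi)^{p-1}d\nu(\xi).$$
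The measure $\kappa_k-dt$ is the derivative of $J_k^{-1}\psi_1(J_kt-s_k)$. Let $f$ be smooth with compact support in $(0,1)$, and fix $p,q\ge1$. Repeated integration by parts gives, uniformly in $t$,
$$\mathcal I^p[f\,(\kappa_k-dt)](t)=\sum_{j=0}^{q-1}c_{p,j}J_k^{-p-j}\psi_{p+j}(J_kt-s_k)f^{(j)}(t)+O(J_k^{-p-q}),\tag{S3}$$
where the $c_{p,j}$ are constants and $c_{p,0}=1$. Put $E_k=\mathcal I^r[h^{(r)}(\kappa_k-dt)]$.

**Lemma 1.** *Under Conditions 1 and 2, the following hold.*

*(a) $(P_k)_{ii}\le CJ_k/n$, $\ \|e_k\|_\infty+\|e_k^g\|_\infty\le CJ_k^{-r}$, $\ \|e_k'\|_\infty\le C$, and $\|e_k-E_k\|\le C(J_k^{-2r}+1/n)$. Also,*
$$|e_k|^2=(\lambda+o(1))X_k,\qquad e_k^Te_k^g=(\lambda_g+o(1))X_k .$$

*(b) If $J_j\le J_k$, then*
$$e_j^Te_k\ge-(\theta\lambda+o(1))X_k-C,\qquad|e_k^Te_j^g|\le C(X_k+1),\qquad|Q_ke_j|+|Q_ke_j^g|\le C\sqrt{X_kD}.$$

*(c) $\sqrt n\,\tau(w)\le C|e(w)|$ for all $w\in\mathcal W$. If $w$ is supported on $A$ and $N_A=\sum_{k\in A}J_k$, then*
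$$|e(w)|^2\ge(\lambda-o(1))\,nN_A^{-2r}-C .$$

*Proof.* (a) We drop the index $k$. Since $h+E=\mathcal I^r[h^{(r)}\kappa]$ lies in $\mathcal S$, we have $e=E-\sigma$ with $\sigma=PE$.

Let $\phi$ be a normalized B-spline of $\mathcal S$. We claim that $\int\phi E=O(J^{-2r-1})$, and use (S3) with $p=q=r$. If the support of $\phi$ touches $0$ or $1$, then $E=O(J^{-2r})$ on it, which suffices. Otherwise $\phi$ is a cardinal B-spline, whose Fourier transform has zeros of order $r$ at the nonzero multiples of $2\pi J$. Then $\phi(t)\psi_{r+j}(Jt-s)$ is orthogonal to polynomials of degree less than $r$, and Taylor expansion of $h^{(r+j)}$ proves the claim.

By (S3), $\mathrm{TV}(\phi E)\le CJ^{-r}$, so (S1) gives $n^{-1}\phi^TE=O(J^{-2r-1}+J^{-r}/n)$. The $L_2$ Gram matrix of the B-splines has eigenvalues of order $1/J$. So does its empirical version, which differs from it by a banded matrix with entries $O(1/n)$. Hence $P_{ii}\le CJ/n$ and
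$$\|\sigma\|\le C(J^{-2r}+J^{1-r}/n).$$
Norm equivalence for polynomials on each knot interval then gives
$$\|\sigma^{(i)}\|_\infty\le CJ^{i+1/2}\|\sigma\|=o(J^{i-r})\quad(i<r),\qquad\mathrm{TV}(\sigma^{(r-1)})\le CJ^r\|\sigma\|=o(1).\tag{S4}$$
Thus $e=J^{-r}\{\psi_r(Jt-s)h^{(r)}+o(1)\}$ uniformly, and $\|e^{(i)}\|_\infty\le CJ^{i-r}$ for $i<r$. The same holds for $g$. Since $\int_0^1\psi_r^2=c_r$, the remaining claims follow from (S1).

(b) Let $F=\mathcal I^{2r}[h^{(r)}(\kappa_k-dt)]$, so that $F^{(r)}=E_k$. The derivatives of $F$ of order less than $r$ vanish at $0$. By (S3), they are smaller than any power of $1/J_k$ at $1$. Integrating by parts $r$ times and using (a), we obtain
$$\int e_je_k=(-1)^r\int F\,de_j^{(r-1)}+o(J_k^{-2r})+O(1/n).$$
By (S4), the measure $de_j^{(r-1)}$ equals $h^{(r)}(\kappa_j-dt)$ plus a measure of total variation $o(1)$. By (S3),
$$(-1)^rF=J_k^{-2r}\{\chi(J_kt-s_k)h^{(r)}+o(1)\},\qquad \chi(t)=\sum_{l\neq0}(2\pi l)^{-2r}e^{2\pi\mathrm ilt}.$$
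The function $\chi$ has mean zero. It is a multiple of a Bernoulli polynomial on $[0,1]$, with minimum $\chi(1/2)=-\theta c_r$. Therefore
$$\int e_je_k=J_k^{-2r}\Big\{\int\chi(J_kt-s_k)(h^{(r)})^2d\kappa_j+o(1)\Big\}+O(1/n)\ge-(\theta\lambda+o(1))J_k^{-2r}-C/n .$$
With (S1), this is the first bound. Replacing $e_j$ by $e_j^g$ in the same calculation gives the second.

For the third, note that $e_j$ is a polynomial of degree less than $r$ plus a mixture of the functions $(t-\xi)_+^{r-1}$, with a mixing measure of bounded total variation. The same is true of $e_j^g$. Expand $(t-\xi)^{r-1}$ in the B-splines of $\mathcal S_k$ by Marsden's identity, and keep the terms whose support meets $[\xi,1]$. The result equals $(t-\xi)_+^{r-1}$ outside an interval of length $C/J_k$, and is $O(J_k^{1-r})$ on that interval. Hence $|Q_k(\cdot-\xi)_+^{r-1}|\le C\sqrt nJ_k^{1/2-r}\le C\sqrt{X_kD}$.

(c) We have $-h^Te(w)=\sum_kw_k|e_k|^2=(\lambda+o(1))n\tau(w)$. The Cauchy–Schwarz inequality gives the first claim.

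For the second, $e(w)+h$ is a spline on the union of the knot sets. Divide $[0,1]$ into a fixed number $p$ of equal intervals. Each interval $T$ contains at most $\sum_{k\in A}(J_k/p+1)=(1+o(1))N_A/p$ knots. The Barrow–Smith theorem, rescaled to $T$, gives
$$\int_Te(w)^2\ge\Big\{c_r\,p^{-1}\min_T(h^{(r)})^2-o(1)\Big\}N_A^{-2r}.$$
Sum over $T$, let $p$ be large, and apply (S1). ∎

### S.3 The Coefficient, the Loss and the CV Criterion

Let $H_k=P_k+Q_kxx^TQ_k/|Q_kx|^2$ be the hat matrix of model $k$. Define
$$\Gamma_{jk}=(y-\tilde\eta_j)^T(y-\tilde\eta_k)-|\varepsilon|^2,\qquad \Gamma(w)=\sum_{j,k}w_jw_k\Gamma_{jk}=CV(w)-|\varepsilon|^2,$$
$$U(w)=|e(w)|^2+n\lambda_g^2\tau(w)^2+|H(w)\varepsilon|^2 .$$

**Lemma 2.** *Under Conditions 1–3, the following hold.*

*(a) $\hat\beta(w)-\beta=\zeta+(\lambda_g+o(1))\tau(w)+o(n^{-1/2})$.*

*(b) Each of $2KL(w)$, $|\tilde\eta(w)-\eta|^2$ and $\Gamma(w)$ equals $(1+o(1))U(w)+o(D)$.*

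*(c) $\Gamma_{jk}\ge-(\theta\lambda+o(1))\min(X_j,X_k)-\ell D$.*

*Proof.* (a) Write $Q_kx=u+z_k$, where $z_k=-e_k^g-P_ku$. Then $|z_k|^2\le C(X_k+D)=o(n)$, so $|Q_kx|^2=(1+o(1))n$.

Put $b_k=x^TQ_kh/|Q_kx|^2$. Its numerator is $e_k^Te_k^g-u^Te_k$, and $|u^Te_k|\le\ell\sqrt{X_k}$. Therefore
$$nb_k=(\lambda_g+o(1))X_k+O(\ell).\tag{S5}$$
Now $\hat\beta_k-\beta=b_k+(u+z_k)^T\varepsilon/|Q_kx|^2$, and $|z_k^T\varepsilon|\le o(X_k)+\ell\sqrt D$. Averaging over $k$ proves (a).

(b) The bias vector of model $k$ is
$$a_k=(H_k-I)\eta=e_k+b_kQ_kx,\qquad|a_k|\le|e_k|.$$
By (S5) and Lemma 1(c), $a(w)$ differs from $e(w)+\lambda_g\tau(w)u$ by a vector of norm $o(|e(w)|)+o(1)$. By (S2), $|u^Te(w)|\le\ell|e(w)|$ and $|a(w)^TH_k\varepsilon|\le\ell|a(w)|$. Since $\hat\eta(w)-\eta=a(w)+H(w)\varepsilon$, the claim for $KL$ follows.

Let $\bar H_k$ be the block diagonal part of $H_k$, with blocks given by the folds. Put $G_k=(I-\bar H_k)^{-1}-I$. The deletion formula for least squares gives $\tilde\eta_k=\tilde H_ky$, where
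$$I-\tilde H_k=(I+G_k)(I-H_k),\qquad\operatorname{tr}\tilde H_k=0 .$$
The entries of $Q_kx$ are at most $\ell$ in absolute value, so $(H_k)_{ii}\le\ell J_k/n$. Thus $\|\bar H_k\|\le\ell mJ_k/n$, and Condition 3 gives
$$\|G_k\|\le\ell\sqrt{J_k/n},\qquad\operatorname{tr}G_k\le CD,\qquad\|G_k\|_F^2\le\ell D\sqrt{D/n},\qquad|G_ka_k|\le\ell.\tag{S6}$$
Consequently,
$$\tilde\eta_k-\hat\eta_k=G_ka_k-G_k(I-H_k)\varepsilon$$
has norm $o(\sqrt D)$. This proves the claim for $|\tilde\eta(w)-\eta|^2$.

Finally, put $\tilde a_k=(I+G_k)a_k$, so that $\tilde\eta_k-\eta=\tilde a_k+\tilde H_k\varepsilon$. Then
$$\Gamma(w)=|\tilde\eta(w)-\eta|^2-2\varepsilon^T\tilde a(w)-2\varepsilon^T\tilde H(w)\varepsilon .$$
Since $\|\tilde H_k\|_F\le C\sqrt D$, the last two terms are at most $\ell(|a(w)|+\ell)+\ell\sqrt D=o(U(w)+D)$ in absolute value.

(c) Let $J_j\le J_k$. Call a term *negligible* if its absolute value is at most $o(X_k)+\ell D$. Any term bounded by $\ell\sqrt{X_kD}$ is negligible.

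The part of $\Gamma_{jk}$ that is quadratic in $\varepsilon$ is $O(D)$, because $|\tilde H_k\varepsilon|^2\le CD$ and $|\varepsilon^T\tilde H_k\varepsilon|\le\ell\sqrt D$. So
$$\Gamma_{jk}=\tilde a_j^T\tilde a_k-\tilde a_j^T(I-\tilde H_k)\varepsilon-\tilde a_k^T(I-\tilde H_j)\varepsilon+O(D).$$
The third term is bounded by $\ell\sqrt{X_k}$.

For the second term, write
$$\tilde a_j=e_j+b_j(x-g-e_j^g-P_ju)+G_ja_j .$$
We have $(I-H_k)x=0$, and $|(I-H_k)v|\le|Q_kv|$ for every $v$. Lemma 1 and (S6) therefore give
$$|(I-\tilde H_k)^T\tilde a_j|\le|(I-H_k)\tilde a_j|+|G_k\tilde a_j|\le C\sqrt{X_kD}+\ell\sqrt D .$$
By (S2), the second term is negligible.

For the first term, (S6) gives $|\tilde a_j^T\tilde a_k-a_j^Ta_k|\le\ell\sqrt{X_kD}$. Also,
$$a_j^Ta_k=e_j^Te_k+b_k\,e_j^TQ_kx+b_j\{-e_k^Te_j^g+u^TQ_je_k+b_k(Q_jx)^TQ_kx\}.$$
Here $e_j^TQ_kx=o(n)$ and $b_j=o(1)$. The expression in braces is $O(X_k+\ell)$ by Lemma 1(b), (S2) and (S5). Thus $\Gamma_{jk}-e_j^Te_k$ is negligible, and Lemma 1(b) completes the proof. ∎

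### S.4 An Extremal Inequality

The next lemma is the source of the base $2^\alpha$.

**Lemma 3.** *Let $w_k,J_k>0$ and $\tau_k=w_kJ_k^{-\alpha-1}$ for $k=1,\dots,M$. For $\omega>1$, put $\theta_\omega=(\omega-1)^\alpha(1-\omega^{-\alpha})$. Suppose that, for every nonempty $A\subseteq\{1,\dots,M\}$,*
$$\Big(\sum_{k\in A}w_k\Big)\Big(\sum_{k\in A}J_k\Big)^{-\alpha-1}\le\rho+\theta_\omega\sum_{k\notin A}\tau_k .$$
*Then $\max_k\tau_k\le\omega^{\alpha(M-1)}\rho$.*

*Proof.* Put $v_k=\tau_k^{-1/\alpha}$, and relabel so that $v_1\le\dots\le v_M$. Let $T_k=v_1+\dots+v_k$. Since $J_j=w_j^{1/(\alpha+1)}v_j^{\alpha/(\alpha+1)}$, Hölder's inequality gives
$$\Big(\sum_{j\le k}J_j\Big)^{\alpha+1}\le T_k^\alpha\sum_{j\le k}w_j .$$
The hypothesis with $A=\{1,\dots,k\}$ then yields
$$T_k^{-\alpha}\le\rho+\theta_\omega\sum_{j>k}v_j^{-\alpha}.\tag{S7}$$

Choose $k$ to minimize $T_k/\omega^k$. For $j>k$, put $\bar v_j=(\omega-1)\omega^{j-k-1}T_k$. For every $p>k$,
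$$\sum_{j=k+1}^p(v_j-\bar v_j)=T_p-\omega^{p-k}T_k\ge0 .$$
By convexity, $\bar v_j^{-\alpha}-v_j^{-\alpha}\ge\alpha v_j^{-\alpha-1}(v_j-\bar v_j)$. The factors $v_j^{-\alpha-1}$ are nonincreasing, so summation by parts shows that the right sides have a nonnegative sum. This is the usual weak majorization argument, and it gives
$$\theta_\omega\sum_{j>k}v_j^{-\alpha}\le\theta_\omega\sum_{j>k}\bar v_j^{-\alpha}=T_k^{-\alpha}\big(1-\omega^{-\alpha(M-k)}\big).$$
Substituting in (S7), we get $(\omega^{M-k}T_k)^{-\alpha}\le\rho$. By the choice of $k$, $\omega^{M-1}v_1\ge\omega^{M-k}T_k$. Hence $\tau_1=v_1^{-\alpha}\le\omega^{\alpha(M-1)}\rho$. ∎

### S.5 Proof of Theorem 1

A candidate with $J_k=D$ has $X_k=o(D)$. By Lemmas 1(a) and 2(b), its value of $\Gamma$ is $O(D)$. The same bound therefore holds for $\hat w$ and for the selected model. Lemmas 2(b) and 1 now give
$$J_{\hat k}^{-2r}\le CD/n=o(n^{-1/2}),\qquad\tau(\hat w)\le C\sqrt{D/n}.$$
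With Lemma 2(a), this proves efficiency of selection and the second bound in the minimum.

For the first bound, we use the first-order conditions on the simplex. They give $\sum_k\Gamma_{jk}\hat w_k=\Gamma(\hat w)$ whenever $\hat w_j>0$. Let $A$ be a nonempty subset of the support of $\hat w$. Put $W=\sum_{j\in A}\hat w_j$, and let $w^A$ be the normalized restriction of $\hat w$ to $A$. Multiplying by $\hat w_j$ and summing over $j\in A$, we find
$$W^2\Gamma(w^A)+\sum_{j\in A}\sum_{k\notin A}\hat w_j\hat w_k\Gamma_{jk}=W\,\Gamma(\hat w)\le CWD .$$
Lemmas 2(b) and 1(c) give $\Gamma(w^A)\ge(\lambda-o(1))nN_A^{-2r}-D$. Applying Lemma 2(c) and dividing by $(\lambda-o(1))nW$, we obtain, uniformly in $A$,
$$WN_A^{-2r}\le\ell D/n+(\theta+o(1))\sum_{k\notin A}\hat w_kJ_k^{-2r}.$$

For any fixed $\omega>2$, we have $\theta_\omega>\theta_2=\theta$. Lemma 3, applied on the support of $\hat w$, gives $\tau(\hat w)\le\ell\,\omega^{\alpha M}D/n$. Since $M=O(\log n)$, this is at most $n^\epsilon2^{\alpha M}D/n$ when $\omega$ is close enough to $2$. Lemma 2(a) completes the proof. ∎

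### S.6 Proofs of Theorem 2 and Corollary 1

By (3.1) and $r\ge2$, we have $L\to\infty$ and $J\ge n^c$ for some $c>0$. Also, $nN^{-2r}\sim D$ and $N=o(D)$. Condition 2 therefore holds.

For $w\in\mathcal W$, define
$$W_i=w_0+\dots+w_i,\qquad W=W_L=1-w_*,\qquad\delta_i=2W_{i-1}-W_i,$$
$$\Delta^2=(4^r-1)\sum_{i=1}^L4^{r(L-i)}\delta_i^2 .$$

*Step 1: the coefficient bias.* Telescoping gives $2^{L-i}W_i-W=\sum_{j=i+1}^L2^{L-j}\delta_j$. Since $(4^r-1)(1-4^{1-r})=\Lambda-1$, the Cauchy–Schwarz inequality yields
$$(\Lambda-1)(2^{L-i}W_i-W)^2\le\Delta^2\qquad(0\le i\le L).\tag{S8}$$
Hence $w_i=(J_i/N)(W+O(\Delta))$ for $0\le i\le L$. It follows that
$$\tau(w)=(W+O(\Delta)+o(1))\,\tau_0,\qquad\tau_0=\frac1N\sum_{i=0}^LJ_i^{-\alpha}\sim\Big(1+\frac1\theta\Big)2^{\alpha L}\frac Dn.\tag{S9}$$
By (3.1), $n^{-1/2}\ll\tau_0\ll\sqrt{D/n}$.

*Step 2: the loss.* Let $\nu_i$ put mass $(2^iJ)^{-1}$ at each multiple of $(2^iJ)^{-1}$. Then $\kappa_0=\nu_0$, and $\kappa_i=2\nu_i-\nu_{i-1}$ for $i\geq 1$. Induction gives
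$$\sum_{i=0}^Lw_i\kappa_i=W\nu_L+\sum_{i=1}^L\delta_i(\nu_{i-1}-\nu_i).$$
Apply (S3) with $q=1$ to each measure on the right. This shows that
$$\sum_{i=0}^Lw_iE_i=h^{(r)}\Psi+O\big(N^{-r}(1+\Delta)/J\big),$$
where
$$\Psi(t)=WN^{-r}\psi_r(Nt)+\sum_{i=1}^L\delta_i\{J_i^{-r}\psi_r(J_it)-(2J_i)^{-r}\psi_r(2J_it)\}.$$

The frequencies of the first term of $\Psi$ are multiples of $N$. Those of the $i$th term in the sum are odd multiples of $J_i$. These sets are disjoint, so $\|\Psi\|^2=c_rN^{-2r}(W^2+\Delta^2)$. Because $\Psi$ has period $1/J$,
$$\|h^{(r)}\Psi\|^2=(\lambda+o(1))N^{-2r}(W^2+\Delta^2).$$
By Lemma 1(a) and (S9),
$$\Big\|e(w)-\sum_{i=0}^Lw_iE_i\Big\|\le C(\tau(w)+1/n+D^{-r})=o(N^{-r})(1+\Delta).$$
Thus (S1) gives $|e(w)|^2=\lambda D(W^2+\Delta^2)+o(D)(1+\Delta^2)$.

Next, $n\tau(w)^2=o(D)(1+\Delta^2)$ by (S9). By (S2), $|H_*\varepsilon|^2=(1+o(1))D$, while $|H_i\varepsilon|^2=o(D)$ for $0\le i\le L$. Lemma 2(b) now shows that both $2KL(w)/D$ and $\Gamma(w)/D$ equal
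$$\lambda(W^2+\Delta^2)+(1-W)^2+o(1)(1+\Delta^2).\tag{S10}$$

*Step 3: parts (i) and (ii).* The leading part of (S10) is
$$\frac\lambda{1+\lambda}+(1+\lambda)\Big(W-\frac1{1+\lambda}\Big)^2+\lambda\Delta^2 .$$
Its minimum $\lambda/(1+\lambda)$ is attained in $\mathcal W$, at $w_i=J_i/\{N(1+\lambda)\}$ for $0\le i\le L$. A weight choice is therefore asymptotically optimal if and only if, in probability,
$$W\to1/(1+\lambda)\qquad\text{and}\qquad\Delta\to0.\tag{S11}$$
Since $\hat w$ minimizes $\Gamma$, it satisfies (S11), which proves (i). Part (ii) follows from (S11), (S9) and Lemma 2(a).

*Step 4: part (iii).* Root-$n$ consistency and Lemma 2(a) imply $\tau(\check w)=O_p(n^{-1/2})=o_p(\tau_0)$. Since $\tau(w)\ge w_0J^{-2r}$ and $\tau_0\asymp2^{-L}J^{-2r}$, it follows that $2^L\check w_0\to0$ in probability. Then (S8) with $i=0$ gives $W^2+\Delta^2\ge\Lambda W^2-o_p(1)$. The lower bound now follows from (S10) and
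$$\min_W\{\lambda\Lambda W^2+(1-W)^2\}=\frac{\lambda\Lambda}{1+\lambda\Lambda}.$$

To attain it, take $W=1/(1+\lambda\Lambda)$. Let $p\to\infty$ so slowly that $p<L$ and $2^pD=o(\sqrt n)$. Set $W_i=W2^{-\alpha(L-i)}$ for $i\ge L-p$, and $W_i=0$ otherwise. Then
$$\Delta^2=(4^r-1)W^2\Big\{(1-4^{1-r})^2\sum_{j=0}^{p-1}4^{(1-r)j}+4^{(1-r)p}\Big\}\to(\Lambda-1)W^2 .$$
Moreover, $\tau(w)\le C2^pD/n=o(n^{-1/2})$. Lemma 2(a) and (S10) give the claim. ∎

*Proof of Corollary 1.* The upper bounds follow from Theorem 1. For the lower bound, take $L=\lfloor\mu'\log_2n\rfloor$, where
$$\mu_0<\mu'<\min\{\mu,(1-\gamma)/(2\alpha)\}$$
and $\mu'$ is close to the upper limit. Then (3.1) holds, $L+2\le\mu\log_2n$ for large $n$, and $|B_n|\asymp n^{\alpha\mu'+\gamma-1}$. Apply Theorem 2. ∎

### S.7 Proof of Theorem 3

Describe a weight vector on the enlarged set by a pair $(w,v)$. Here $v$ is the weight of model $\circ$, and $w\in\mathcal W$ is obtained by moving this weight to model $*$. Thus $0\le v\le w_*$. With $d=\tilde\eta_*-\tilde\eta_\circ$ and $S(w)=d^T(y-\tilde\eta(w))$, the CV criterion is
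$$|\varepsilon|^2+\Gamma(w)+2vS(w)+v^2|d|^2,\tag{S12}$$
and the averaged coefficient is $\hat\beta(w)-v\hat\beta_*$.

Define $G_\circ$ from $P_*$ as $G_*$ was defined from $H_*$. It satisfies the first three bounds in (S6). Then
$$d':=d-\beta u=(\hat\beta_*-\beta)u+\hat\beta_*z_*-G_*(I-H_*)y+G_\circ Q_*y .$$
Since $|\hat\beta_*-\beta|\le\ell/\sqrt n$, (S2) and (S6) give $|d'|\le\ell\sqrt D$ and $|\varepsilon^Td'|\le\ell D$. In particular,
$$|d|^2=n\beta^2\{1+O(\ell\sqrt{D/n})\}.$$

For each model in the dyadic set,
$$\tilde\eta_k-\eta-(\hat\beta_k-\beta)u=e_k+P_k\varepsilon+(\hat\beta_k-\beta)z_k+G_ka_k-G_k(I-H_k)\varepsilon .$$
The inner products of the five terms on the right with $u$ are bounded, in order, by
$$\ell\sqrt{X_k},\qquad\ell\sqrt D,\qquad\ell\sqrt{X_k}+CD,\qquad\ell\sqrt{J_kX_k},\qquad\ell\sqrt D .$$
All are $o(\sqrt n)$, because $J_k\ge n^c$ and $r\geq2$. Also, $|u|^2=n+O(\ell\sqrt n)$, and $\hat\beta_k-\beta$ is bounded by a negative power of $n$. Finally, $|\tilde\eta(w)-\eta|\le C\sqrt D(1+\Delta)$ by Lemma 2(b) and Step 2 above. Combining these bounds gives
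$$S(w)=-n\beta\{\hat\beta(w)-\beta-\zeta\}+o(\sqrt n)(1+\Delta).\tag{S13}$$

By Lemma 2(a) and (S9), $S(w)^2/|d|^2=o(D)(1+\Delta^2)$. This is the most by which the terms in $v$ can lower (S12). Comparing with $v=0$ and using (S10), we see that the minimizing pair $(w,v)$ still satisfies (S11). Hence
$$\hat\beta(w)-\beta-\zeta=(1+o(1))B_n,\qquad w_*\to\lambda/(1+\lambda)>0 .$$

For this $w$, the unconstrained minimizer of (S12) in $v$ is
$$v_0=-S(w)/|d|^2=\{\hat\beta(w)-\beta-\zeta\}/\beta+o(n^{-1/2}).$$
Here we used (S13) and $\ell|B_n|\sqrt{D/n}\le\ell D/n=o(n^{-1/2})$. Since $v_0\to0$, the constraint $v\le w_*$ is inactive, and $v=\max(v_0,0)$.

If $\beta\lambda_g<0$, then $v_0<0$ with probability tending to one, which proves (i). If $\beta\lambda_g>0$, then $v=v_0=(1+o(1))B_n/\beta$, and
$$\hat\beta(w)-v\hat\beta_*=\beta+\zeta+o(n^{-1/2}).$$
This proves (ii). ∎

## References

Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.

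Barrow, D. L. and Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* 36, 293–304.

Chen, H. (1988). Convergence rates for parametric components in a partly linear model. *Ann. Statist.* 16, 136–146.

Chen, Z., Liao, J., Xu, W. and Yang, Y. (2023). Multifold cross-validation model averaging for generalized additive partial linear models. *J. Comput. Graph. Statist.* 32, 1649–1659.

Crittenden, R. B. and Vanden Eynden, C. L. (1970). Any $n$ arithmetic progressions covering the first $2^n$ integers cover all integers. *Proc. Amer. Math. Soc.* 24, 475–481.

Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50, 30–40.

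Hansen, B. E. (2014). Nonparametric sieve regression: least squares, averaging least squares, and cross-validation. In *The Oxford Handbook of Applied Nonparametric and Semiparametric Econometrics and Statistics*, Chapter 8.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *J. Econometrics* 167, 38–46.

Peng, J. (2025). Mallows-type model averaging: non-asymptotic analysis and all-subset combination. arXiv:2505.02637.

Rice, J. (1986). Convergence rates for partially splined models. *Statist. Probab. Lett.* 4, 203–208.

Scott, D. W. (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.* 13, 1024–1040.

Wang, L., Liu, X., Liang, H. and Carroll, R. J. (2011). Estimation and variable selection for generalized additive partial linear models. *Ann. Statist.* 39, 1827–1851.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* 92, 937–950.

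Zhang, X. and Liang, H. (2011). Focused information criterion and model averaging for generalized additive partial linear models. *Ann. Statist.* 39, 174–200.

Zhang, X. and Liu, C.-A. (2019). Inference after model averaging in linear regression models. *Econometric Theory* 35, 816–841.

Zhang, X. and Wang, W. (2019). Optimal model averaging estimation for partially linear models. *Statist. Sinica* 29, 693–718.
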